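\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exm}{Example}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lmm}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\J}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newenvironment{pf}{\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{\LARGE \bf Stabilizing Markovian Queuing Networks with Model Data-Independent Routing and Non-Idling Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control policy for a queuing network is model data-independent (MDI) if it uses neither arrival rates nor service rates.
The known MDI policies that attain maximal throughput in multi-class networks control the servers as well as the routing: they choose the class in service from the traffic state, or they hold jobs.
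We show that such control is unnecessary when arrivals are Poisson and service times are exponential with class-independent rates.
One explicit MDI routing rule stabilizes every stabilizable acyclic network under every non-idling discipline, including first-come-first-serve.
It also stabilizes every stabilizable network with cycles if the servers give a fixed, possibly non-preemptive, priority to jobs that have made fewer hops.
At load $\rho$, the mean number of jobs has the optimal order $1/(1-\rho)$.
For acyclic networks with complete resource pooling, the mean workload in heavy traffic is within an additive constant of the least achievable by any policy.
A decentralized rule has the same stability region if neighboring servers exchange messages, at an arbitrarily small rate.
With neither messages nor holding, no local rule achieves this in general.
\end{abstract}

\section{Introduction}

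The controller of a road, logistics, or data network can often count the jobs at each server without knowing how fast they arrive or are served.
Xie and Jin \cite{xj} call a policy \emph{model data-independent (MDI)} if it uses the traffic state and the topology but no rates.
They study acyclic networks with Poisson arrivals and exponential, class-independent service times.
Their main theorem states that a centralized MDI policy, which combines routing with preemptive state-dependent sequencing, stabilizes every stabilizable multi-class network.
Their second theorem gives a decentralized policy for a single class, which combines routing with holding.
Both policies need authority over the servers.
In many systems, however, a server simply works through its queue in first-come-first-serve (FCFS) order, and routing is the only available control.

In this paper we show that routing is enough.
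We keep the stochastic assumptions of \cite{xj} and allow each class an arbitrary finite set of routes.
Servers never idle or hold jobs.
In an acyclic network their discipline is otherwise arbitrary.
In a network with cycles they give priority to jobs that have made fewer hops; no preemption is required.
Let $\rho$ be the load, so that the network is stabilizable exactly when $\rho<1$.
Under these assumptions we prove the following.
\begin{enumerate}
\item A centralized MDI routing rule makes the network exponentially ergodic whenever $\rho<1$. The mean number of jobs is $O(1/(1-\rho))$, and no policy has a smaller order (Theorem~\ref{thm_c}).
\item If the network is acyclic and satisfies the complete resource pooling condition, the same rule minimizes the mean workload up to an additive constant as $\rho\uparrow1$. The comparison includes policies that know the rates, preempt, and hold (Theorem~\ref{thm_ht}).
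\item For any number of classes, a decentralized MDI routing rule is stabilizing whenever $\rho<1$, provided that neighbors exchange messages at some positive rate (Theorem~\ref{thm_d}). Local observation without messages is insufficient (Proposition~\ref{prp_no}).
\end{enumerate}

Routing alone is known to suffice when each job visits one server: join-the-shortest-queue (JSQ) is then stabilizing under all non-idling disciplines \cite{fc,bramson}.
JSQ can fail in multi-hop networks \cite{dhk,xj}, and earlier results for these fall mainly into two groups.
The first group controls the servers.
It contains \cite{xj}, backpressure \cite{te,dl05}, and the generalizations of backpressure in \cite{nzj}.
For class-independent rates, backpressure is already MDI and decentralized, but it chooses the class in service from the queue lengths and idles nonempty servers.
The second group leaves the servers to a fixed discipline but uses their rates.
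It contains the source routing of Andrews et al.\ \cite{afgz} and the Universal Max-Weight policy of Sinha and Modiano \cite{sm}.
The latter is the closest precedent for our rule.
It routes along shortest paths for virtual queues that are drained at the known link capacities, and it yields rate stability under hop-count priority.

Physical queues have also been used to route over uncontrolled servers.
Paschos and Modiano \cite{pm} treat non-overlapping paths, with holding at their entrances and a threshold that depends on the capacities.
Rai, Singh, and Modiano \cite{rsm} allow overlaps, but their analysis of physical queue lengths takes the inflow of a downstream queue to be a fraction of the flow currently injected, which leaves out the release of upstream backlog.
In heavy traffic, the benchmark for dynamic routing is the pooled system of Laws \cite{laws} and Kelly and Laws \cite{kl}.
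Dai and Lin \cite{dl08} attain it on the diffusion scale by maximum pressure, and logarithmic error terms are known for MaxWeight-type policies in related models \cite{meyn,hvm}.
We know of no earlier MDI policy that attains maximal throughput, or this benchmark, in general acyclic multi-class networks of non-idling FCFS servers.

The main difficulty is that a routing decision reaches a downstream queue only after a delay comparable to the upstream backlog.
Counting the jobs that are \emph{committed} to a server removes the delay.
However, a server with many committed jobs may be empty, and then this count does not decrease.
We construct prices that are the gradient of a test function of the committed counts and that vanish at every empty server.
Such prices give a negative drift whatever the order of service.
Test functions of committed work are classical \cite{dw,dm}, and piecewise-quadratic ones were used for routing in \cite{nzj}.
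Hop-count priority is a standard device for cycles \cite{dw,ds,sm}.
Our heavy-traffic proof follows the drift method of Eryilmaz and Srikant \cite{es}.

Section~\ref{sec_model} describes the model and gives lower bounds for all policies.
Section~\ref{sec_crit} develops the stability criterion.
Sections~\ref{sec_c} and~\ref{sec_d} treat centralized and decentralized routing, and Section~\ref{sec_end} concludes.

\section{Multi-class queuing network}
\label{sec_model}

There are finite sets $\mathcal N$ of \emph{servers} and $\mathcal C$ of \emph{classes}.
Class-$c$ jobs arrive in a Poisson stream of rate $\lambda_c>0$.
Server $n$ has an unlimited waiting room and works on one job at a time, with exponential service times of rate $\mu_n>0$.
All these variables are independent.
Put $\Lambda=\sum_c\lambda_c+\sum_n\mu_n$ and $\mu_{\min}=\min_n\mu_n$, and let $N$ be the number of jobs in the network.

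A \emph{route} is a nonempty finite sequence of servers, whose entries we call \emph{visits}.
Class $c$ has a nonempty finite set $\mathcal R_c$ of routes, and each of its jobs must complete the visits of one of them in order.
Routes of different classes are regarded as distinct.
Let $m_{nr}$ be the number of visits of route $r$ to server $n$, and let $L$ be the largest route length.
Draw an arc $n\to n'$ if $n'$ directly follows $n$ on some route.
The network is \emph{acyclic} if these arcs form no directed cycle.

\begin{exm}
\label{exm}
The two-class bridge of \cite{xj} has servers $1,\dots,5$ and routes $\mathcal R_1=\{(1,3),(4)\}$ and $\mathcal R_2=\{(2),(3,5)\}$. Its arcs are $1\to3$ and $3\to5$.
\end{exm}

A \emph{policy} is any non-anticipating rule for routing, sequencing, and holding.
The network is \emph{stabilizable} if $\{N(t)\}_{t\ge0}$ is tight under some policy.
For our own policies, \emph{stable} has the stronger meaning that the state is a positive recurrent Markov chain.

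The \emph{load} is
\begin{equation}
\label{eq_primal}
\rho=\min\Big\{\max_n\frac1{\mu_n}\sum_rm_{nr}\xi_r:\ \xi\ge0,\ \sum_{r\in\mathcal R_c}\xi_r=\lambda_c\ \text{for all }c\Big\}.
\end{equation}
For $\pi\in\mathbb R_+^{\mathcal N}$, let $\pi(r)=\sum_nm_{nr}\pi_n$ be the $\pi$-length of $r$, and let $u_c(\pi)=\min_{r\in\mathcal R_c}\pi(r)$.
Linear programming duality gives
\begin{equation}
\label{eq_dual}
\rho=\max\Big\{\sum_c\lambda_cu_c(\pi):\ \pi\ge0,\ \mu\cdot\pi=1\Big\}.
\end{equation}
Fix a maximizer $\pi$.
The \emph{work} of a job is the least $\pi$-length of a sequence that extends its completed visits to a route of its class.
The \emph{workload} $W$ is the total work of the jobs present.
Put $\pi_{\max}=\max_n\pi_n$ and
\[
\sigma^2=\sum_c\lambda_cu_c(\pi)^2+\sum_n\mu_n\pi_n^2 .
\]
The next lemma is the usual comparison with a single pooled server \cite{laws,es}.

\begin{lmm}
\label{lmm_lower}
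If $\rho\ge1$, the network is not stabilizable. If $\rho<1$, every policy satisfies
\[
\liminf_{t\to\infty}\E W(t)\ge\frac{\sigma^2}{2(1-\rho)}-\frac{\pi_{\max}}2,
\qquad
\liminf_{t\to\infty}\E N(t)\ge\frac{\mu_{\min}}{2L\Lambda(1-\rho)}-\frac12 .
\]
\end{lmm}

\begin{pf}
Let $A_c$ count the class-$c$ arrivals, and realize the completions at server $n$ as a subset of the points of an independent Poisson process $S_n$ of rate $\mu_n$.
An arrival raises $W$ by $u_c(\pi)$, a completion at $n$ lowers it by at most $\pi_n$, and nothing else changes it.
Hence $W(t)\ge\sup_{s\le t}(Y(t)-Y(s))$, where $Y=\sum_cu_c(\pi)A_c-\sum_n\pi_nS_n$.
This supremum has the law of $\sup_{s\le t}Y(s)$, which increases to $M=\sup_{s\ge0}Y(s)$.
Also $W\le L\pi_{\max}N$.

The compound Poisson process $Y$ is nonzero and has drift $\rho-1$.
If $\rho\ge1$, then $M=\infty$ almost surely, so $N(t)\to\infty$ in probability.
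If $\rho<1$, then $M$ has all moments, and its law is stationary for $Y$ reflected at zero.
Let $Y$ make jumps $\zeta$ at rates $r_\zeta$.
Stationarity of the first two moments gives
\[
\sum_\zeta r_\zeta\,\E(M+\zeta)_-=1-\rho,\qquad
2(1-\rho)\E M=\sigma^2-\sum_\zeta r_\zeta\,\E(M+\zeta)_-^2 .
\]
Since $(M+\zeta)_-\le\pi_{\max}$, the first bound follows.
The second follows from $\sigma^2\ge\mu_{\min}\pi_{\max}^2$ and $\pi_{\max}\ge1/\Lambda$.
\end{pf}

\section{Stability criterion}
\label{sec_crit}

Section~\ref{sub_level} arranges the visits into levels and specifies the service disciplines.
Section~\ref{sub_drift} gives a drift bound for routing by prices (Proposition~\ref{prp_drift}), on which both of our policies rest.

\subsection{Level expansion}
\label{sub_level}

Each visit receives a \emph{level} as follows.
\begin{enumerate}
\item In an acyclic network, the level of a visit to $n$ is the number of servers on a longest directed path ending at $n$.
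\item In a network with cycles, the $k$th visit of a route has level $k$.
\end{enumerate}
A \emph{buffer} $j=(n_j,h_j)$ is a server together with a level at which it is visited.
Let $\J$ be the set of buffers and $H$ the largest level, and write $\mu_j=\mu_{n_j}$.
Levels increase strictly along each route, so a route has at most $H$ visits.
Write $i\preceq j$ if $n_i=n_j$ and $h_i\le h_j$.
Let $\mathcal P_j$ be the set of buffers that are directly followed, on some route, by a buffer $j'\preceq j$.
Then $h_i<h_j$ for all $i\in\mathcal P_j$.

In an acyclic network the buffers are just the servers, $\preceq$ is equality, and $\mathcal P_j$ is the set of servers immediately upstream of $j$.

Each job carries a \emph{plan}: the visits, starting with the current one, by which it is to complete a route.
The \emph{state} lists the jobs at each server in order of arrival, with their classes, completed visits, and plans, and it marks the jobs in service.

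\begin{dfn}[Admissible discipline]
A discipline is admissible if no server idles while nonempty or holds a finished job, and each server, whenever it selects a job, selects one of the lowest level present.
A server selects after each of its completions and when a job finds it empty.
It may, but need not, select again at other arrival or completion times.
These decisions may be randomized and may depend on the state in any way.
\end{dfn}

In an acyclic network the condition on levels is vacuous.
Thus FCFS, last-come-first-serve, and all static or dynamic priorities are admissible.

Let $x_j$ be the number of jobs in the buffers $i\preceq j$.
Let $y_j$ be the number of visits to these buffers in all current plans.
In an acyclic network, $x_n$ is the queue length at $n$, and $y_n$ is the number of jobs that are at $n$ or on their way to it.
An arrival or a completion changes each $x_j$ by at most $1$.
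It changes each $y_j$ by at most $H$, even if the moving job receives a new plan.

\begin{lmm}
\label{lmm_xy}
In every state, $x_j\le y_j\le x_j+\sum_{i\in\mathcal P_j}y_i$.
\end{lmm}

\begin{pf}
Exactly $x_j$ of the visits counted by $y_j$ are current visits.
Each of the others is directly preceded in its plan by a visit to a buffer in $\mathcal P_j$, and distinct visits have distinct predecessors.
At most $y_i$ planned visits are to buffer $i$.
\end{pf}

\subsection{Stability of the expanded network}
\label{sub_drift}

We restrict each chain to the states reachable from the empty state.
It is then irreducible, because the network can always drain.
Let $\LL$ denote the generator, $\Delta$ the change in one transition, and $\E$ (without a time argument) the stationary expectation.
We use the following standard facts for irreducible countable chains with bounded jump rates; see \cite[Chapters 11, 14, and 15]{mt}, applied after uniformization.
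Suppose that $G,f_1,f_2\ge0$ and $\LL G\le-f_1+f_2$.
\begin{itemize}
\item If $f_2$ is constant and $f_1$ has finite sublevel sets, the chain is positive recurrent. If moreover $G\ge1$ and $f_1$ is a positive multiple of $G$, it is exponentially ergodic.
\item If the chain is positive recurrent, then $\E f_1\le\E f_2$. In that case $\E\LL f=0$ for every integrable $f$.
\end{itemize}

Given \emph{prices} $q\in\mathbb R_+^{\J}$, the \emph{toll} of a visit to buffer $i$ is
\[
T_i(q)=\sum_{j:\,i\preceq j}q_j .
\]
In an acyclic network this is simply $q_i$.
The toll of a route or plan is the sum of the tolls of its visits.
Thus $q\cdot y$ is the total toll of all plans.

\begin{prp}
\label{prp_drift}
Let the discipline be admissible.
Let $V\ge0$, $q\in\mathbb R_+^{\J}$, and $b\ge0$ be functions of the state with the following properties, in which $q$ and $b$ are evaluated before the transition.
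\begin{enumerate}
\item[(a)] If $x_j=0$, then $q_j=0$.
\item[(b)] At each arrival or completion, $\Delta V\le q\cdot\Delta y+b$ and $\Delta q_j\le b$ for all $j$. Any other transition leaves the jobs, $V$, and $q$ unchanged.
\item[(c)] The plan of an arriving job has toll at most $b$ above the least toll of a route of its class. After a completion, the plan of the moving job has toll at most $b$ above that of the rest of its old plan. No other plan changes.
\end{enumerate}
Then there is a function $U$ with $0\le U\le\sum_jq_j$ such that
\[
\LL(V+U)\le-(1-\rho)\sum_j\mu_jq_j+(|\J|+2)\Lambda b .
\]
\end{prp}

\begin{pf}
Call $j$ \emph{blocked} if server $n_j$ is serving a job of level above $h_j$.
Let $B_j$ be the indicator of this event, and put $U=\sum_jq_jB_j$.

\emph{Arrivals.}
Let $\xi$ attain \eqref{eq_primal}.
The toll of route $r$ is at most $\sum_jq_jm_{n_jr}$, and a minimum is at most an average.
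Therefore
\[
\sum_c\lambda_c\min_{r\in\mathcal R_c}(\text{toll of }r)\le\sum_jq_j\sum_rm_{n_jr}\xi_r\le\rho\sum_j\mu_jq_j .
\]

\emph{Completions.}
A completion in buffer $i$ has $q\cdot\Delta y\le-T_i(q)+b$.
If $q_j>0$, then $x_j>0$, so server $n_j$ is busy.
Unless $j$ is blocked, it is serving a buffer $i\preceq j$, and $q_j$ is a term of $T_i(q)$.
Summing over all transitions gives
\[
\LL V\le\rho\sum_j\mu_jq_j-\sum_j\mu_jq_j(1-B_j)+2\Lambda b .
\]

\emph{The correction.}
Just after server $n_j$ selects a job or empties, either $B_j=0$ or $x_j=0$, so $q_jB_j=0$.
Hence $q_jB_j$ drops to zero at each completion of $n_j$, and it stays zero in any transition from a state with $B_j=0$.
In the remaining transitions it grows by at most $b$.
So $\LL(q_jB_j)\le\Lambda b-\mu_jq_jB_j$.
Adding these inequalities to the previous one proves the claim.
\end{pf}

To obtain exponential bounds we use a variant of Hajek's argument \cite{hajek}.

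\begin{lmm}
\label{lmm_exp}
Let the total jump rate be at most $\Lambda$, and let $\delta,K>0$.
Suppose that $G\ge0$ and $Z$ satisfy
\[
\LL G\le-\delta\sqrt G+K,\qquad|\Delta G|\le K\sqrt{1+G},\qquad|\Delta Z|\le K .
\]
There are $\gamma_0,\theta,\kappa,C>0$, depending only on $\delta,K,\Lambda$, such that for $0\le\gamma\le\gamma_0$ the function $\Phi=\exp\{\theta(\sqrt{1+G}-\gamma Z)\}$ satisfies $\LL\Phi\le-\kappa\Phi+Ce^{-\theta\gamma Z}$.
\end{lmm}

\begin{pf}
Put $S=\sqrt{1+G}$ and $S_0=2(\delta+K)/\delta$.
Then $|\Delta S|\le K$, and concavity gives $\LL S\le\LL G/(2S)\le-\delta/4$ on $\{S\ge S_0\}$.
Take $\gamma_0=\min\{1,\delta/(8K\Lambda)\}$.
Then $S-\gamma Z$ has jumps of size at most $2K$, and its drift is at most $-\delta/8$ on $\{S\ge S_0\}$.
Take $\theta=\min\{1/(2K),\delta/(64K^2\Lambda)\}$.
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\LL\Phi\le-(\theta\delta/16)\Phi$ on that set.
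On its complement, $\LL\Phi\le2\Lambda\Phi$ and $\Phi\le e^{\theta S_0}e^{-\theta\gamma Z}$.
\end{pf}

\section{Centralized routing for multiple classes}
\label{sec_c}

The centralized policy acts only when a job enters the network.
Its prices are constructed as follows.
\begin{enumerate}
\item In order of increasing level, define the weights
\[
w_j=1\ \text{ if }\mathcal P_j=\emptyset,\qquad
w_j=\Big(1+\frac1H\Big)\sum_{i\in\mathcal P_j}w_i\ \text{ otherwise}.
\]
All weights are at least $1$. Put $\bar w=\sum_jw_j$.
\item For $y\ge0$, let $\tau\ge0$ be the unique solution of the first equation below, and define $p=p(y)$ by the second:
\begin{equation}
\label{eq_price}
\tau=H\sum_j\Big(\frac{y_j}{w_j}-\tau\Big)_+,\qquad
p_j=\frac1{w_j}\Big(\frac{y_j}{w_j}-\tau\Big)_+ .
\end{equation}
\end{enumerate}

\begin{dfn}[Join-the-cheapest-route (JCR) policy]
An arriving job of class $c$ is assigned a route in $\mathcal R_c$ of least toll under the prices $p(y)$, and it follows this route to the end.
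Ties are broken by any function of the state.
\end{dfn}

JCR needs only the topology and the number of jobs at each place on each route.
This is the same state information as in \cite{xj}.

\begin{thm}[Stability of JCR policy]
\label{thm_c}
Consider any network of Section~\ref{sec_model} and any admissible discipline.
The network is stable under JCR if and only if it is stabilizable, and this holds if and only if $\rho<1$.
In that case the chain is exponentially ergodic, the stationary $N$ has a finite exponential moment, and
\begin{equation}
\label{eq_mean}
\E N\le\frac{12H^3|\J|^2\bar w^2\,\Lambda}{\mu_{\min}(1-\rho)} .
\end{equation}
\end{thm}

By Lemma~\ref{lmm_lower}, the dependence on $\rho$ cannot be improved.
The topological constant can be large.
In an acyclic network, $w_n$ is at most $(1+1/H)^H<3$ times the number of directed paths ending at $n$.

For acyclic networks we can also match the workload bound of Lemma~\ref{lmm_lower}.
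Rates $(\lambda^*,\mu)$ of load $1$ satisfy \emph{complete resource pooling} if the maximizer $\pi$ in \eqref{eq_dual} is unique.

\begin{thm}[Bounded optimality gap]
\label{thm_ht}
Let the network be acyclic, and let $(\lambda^*,\mu)$ have load $1$ and satisfy complete resource pooling.
Let $\sigma_*^2$ be the value of $\sigma^2$ at these rates.
There are $C,\epsilon_0>0$, depending only on the topology and $(\lambda^*,\mu)$, with the following property.
For $\lambda=(1-\epsilon)\lambda^*$ with $0<\epsilon\le\epsilon_0$, JCR with any admissible discipline satisfies
\[
\E W\le\frac{\sigma_*^2}{2\epsilon}+C,
\]
whereas every policy satisfies $\liminf_{t\to\infty}\E W(t)\ge\sigma_*^2/(2\epsilon)-C$.
\end{thm}

We illustrate both theorems on the bridge network and then prove them.

\subsection{Numerical Example}

In Example~\ref{exm}, servers $1,\dots,5$ have levels $(1,1,2,1,3)$.
Hence $H=3$ and $w=(1,1,\frac43,1,\frac{16}9)$.
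Suppose that the network contains only twelve class-1 jobs, all at server~1.
Then $y_1=y_3=12$ and $\tau=9$, so $p_1=3$ and $p_3=0$.
The empty server~3 has price zero although twelve jobs are committed to it.
If the twelve jobs are at server~3 instead, then $\tau=\frac{27}4$ and $p_3=\frac{27}{16}$, and both classes avoid server~3.

Now let $\mu_3=\frac14$ and let the other service rates be $1$.
By Theorem~\ref{thm_c}, JCR with FCFS servers is stable exactly when
\[
\lambda_1<\tfrac54,\qquad\lambda_2<\tfrac54,\qquad\lambda_1+\lambda_2<\tfrac94 .
\]
At $\lambda^*=(\frac98,\frac98)$ the unique maximizer is $\pi=\frac49(0,1,1,1,0)$, and $\sigma_*^2=\frac89$.
The workload is $\frac49$ times the number of jobs at servers $1$--$4$.
By Theorem~\ref{thm_ht}, this number has mean $1/\epsilon+O(1)$, as if servers 2, 3, and 4 were merged into one.
Under Bernoulli routing with FCFS, the product-form formula and the Cauchy--Schwarz inequality give a mean of at least $25/(9\epsilon)-3$, even if the rates are known.

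\subsection{Proof of Theorem~\ref{thm_c}}

Necessity is contained in Lemma~\ref{lmm_lower}, so assume $\rho<1$.
The test function is
\begin{equation}
\label{eq_V}
V(y)=\min_{t\in\mathbb R}\Big\{\frac{t^2}{2H}+\frac12\sum_j\Big(\frac{y_j}{w_j}-t\Big)_+^2\Big\}.
\end{equation}
Besides the dot product and the Euclidean norm $|\cdot|$, we use
\[
\langle v,v'\rangle=\sum_jw_j^2v_jv_j'+H(w\cdot v)(w\cdot v'),\qquad\|v\|=\langle v,v\rangle^{1/2}\ge|v| .
\]

\begin{lmm}
\label{lmm_V}
The prices $p=p(y)$ have the following properties.
\begin{enumerate}
\item[(i)] $V(y)=\frac12\|p\|^2$, and $V(y')\le V(y)+p\cdot(y'-y)+\frac12|y'-y|^2$ for all $y'\ge0$.
\item[(ii)] If $v\ge0$, then $v\cdot y\le\langle v,p\rangle$. Equality holds if $p_j>0$ whenever $v_j>0$.
\item[(iii)] In every state, $p_j\le x_j$ for all $j$, and $N\le2H\bar w^2\sum_jp_j$.
\end{enumerate}
\end{lmm}

\begin{pf}
By \eqref{eq_price}, the minimum in \eqref{eq_V} is attained at $t=\tau=H\,w\cdot p$.
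This gives $V=\frac12\|p\|^2$.
To bound $V(y')$, keep $t=\tau$ and use $\frac12(z+z')_+^2\le\frac12z_+^2+z_+z'+\frac12z'^2$ and $w_j\ge1$.

We have $y_j\le w_j^2p_j+w_j\tau$, with equality if $p_j>0$.
Multiplying by $v_j$ and summing gives (ii).

The first equation in \eqref{eq_price} implies $y_i\le(1+1/H)\tau w_i$ for every $i$.
By Lemma~\ref{lmm_xy} and the definition of the weights, $y_j\le x_j+\tau w_j$.
Hence $p_j\le x_j/w_j^2\le x_j$.
Finally, $N\le\sum_jy_j\le2\tau\bar w$ and $\tau\le H\bar w\sum_jp_j$.
\end{pf}

We apply Proposition~\ref{prp_drift} with $q=p$ and $b=2|\J|H^2$.
Condition (a) follows from Lemma~\ref{lmm_V}(iii), and (c) holds by the definition of JCR.
The bound on $\Delta V$ follows from Lemma~\ref{lmm_V}(i).
The threshold $\tau$ is nondecreasing in each $y_j/w_j$, and adding $H$ to all these numbers raises it by at most $H$.
So $|\Delta\tau|\le H$ and $|\Delta p_j|\le2H$, which completes (b).
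With $G=V+U$ we obtain
\begin{equation}
\label{eq_drift}
\LL G\le-(1-\rho)\mu_{\min}\sum_jp_j+6|\J|^2H^2\Lambda
\le-\frac{(1-\rho)\mu_{\min}}{2H\bar w^2}\,N+6|\J|^2H^2\Lambda .
\end{equation}
Only finitely many states have a given value of $N$.
Hence the chain is positive recurrent and \eqref{eq_mean} holds.

By Lemma~\ref{lmm_V} and $0\le U\le|\J|N$, the function $G$ lies between two positive multiples of $N^2$, and $|\Delta G|$ is at most a constant times $1+N$.
So Lemma~\ref{lmm_exp} applies with $Z=0$.
It gives exponential ergodicity and the exponential moment.
\hfill$\square$

\begin{rem}
The function $G$ does not involve the rates, so \eqref{eq_drift} holds at each instant when the rates vary in time.
Suppose that the instantaneous load is at most $\rho<1$, the total rate is at most $\Lambda$, and all service rates are at least $\mu_{\min}$.
Then Dynkin's formula gives the bound \eqref{eq_mean} for $\limsup_{T\to\infty}T^{-1}\int_0^T\E N(t)\,dt$.
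\end{rem}

\subsection{Proof of Theorem~\ref{thm_ht}}

Here $\rho=1-\epsilon$, the maximizer $\pi$ does not depend on $\epsilon$, and $\sigma^2=\sigma_*^2-O(\epsilon)$.
So the lower bound follows from Lemma~\ref{lmm_lower}.

For the upper bound, identify buffers with servers and put $Z=\pi\cdot y$.
Since $W\le Z$, it suffices to bound $\E Z$.
We take $\epsilon\le\frac12$, and all constants below are independent of $\epsilon$ and of the discipline.
Let $r_c$ be the route that JCR would give to a class-$c$ job in the current state.
The rate at which capacity is lost to long routes and empty servers is
\[
\ell=\sum_c\lambda_c\big(\pi(r_c)-u_c(\pi)\big)+\sum_n\mu_n\pi_n\one\{x_n=0\}.
\]
It is nonnegative and bounded, and $\LL Z=\ell-\epsilon$.
Moreover,
\[
\LL Z^2=2Z(\ell-\epsilon)+\sum_c\lambda_c\pi(r_c)^2+\sum_n\mu_n\pi_n^2\one\{x_n>0\}
\le2Z(\ell-\epsilon)+\sigma_*^2+C\ell .
\]
All moments of $Z$ are finite by Theorem~\ref{thm_c}.
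Therefore
\begin{equation}
\label{eq_balance}
\E\ell=\epsilon,\qquad2\epsilon\,\E Z\le\sigma_*^2+C\epsilon+2\E[Z\ell].
\end{equation}
It remains to prove that $\E[Z\ell]\le C\epsilon$.

\subsubsection{Distance from the pooled prices}

Define
\[
s=\frac Z{\|\pi\|^2},\qquad\bar s=\frac{\langle\pi,p\rangle}{\|\pi\|^2},\qquad d=\|p-\bar s\pi\|,\qquad F=V-\frac{Z^2}{2\|\pi\|^2}.
\]
Thus $d$ is the distance from $p$ to the ray $\mathbb R_+\pi$.
Lemma~\ref{lmm_V} gives $0\le s\le\bar s$ and $2F=\|p\|^2-s^2\|\pi\|^2$.
Hence
\begin{equation}
\label{eq_F1}
d^2\le\|p-s\pi\|^2=\|p\|^2-(2s\bar s-s^2)\|\pi\|^2\le2F .
\end{equation}

Call a state \emph{aligned} if $d<\eta\|p\|$, where $\eta\in(0,1)$.
In such a state $\bar s>0$ and $\|p/\bar s-\pi\|\le\eta\|\pi\|/(1-\eta)$.
There are finitely many routes, so we can fix $\eta$ small enough that in every aligned state
\begin{itemize}
\item $p_n>0$ whenever $\pi_n>0$, and
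\item every route of least $p$-length in its class also has least $\pi$-length.
\end{itemize}
By Lemma~\ref{lmm_V}(ii) and (iii), an aligned state then has $s=\bar s$, $2F=d^2$, and $\ell=0$.
Any other state has $\sqrt{2F}\le\|p\|\le d/\eta$ and $Z\le\|\pi\|\,\|p\|\le\|\pi\|d/\eta$.
Together with \eqref{eq_F1}, this gives a constant $C_1$ such that
\begin{equation}
\label{eq_F2}
d\ge\eta\sqrt{2F}\ \text{ in every state},\qquad Z\le C_1\sqrt F\ \text{ whenever }\ell>0 .
\end{equation}

\subsubsection{A drift bound uniform in the load}

For $v\ge0$, put $\varphi(v)=\sum_c\lambda_c^*u_c(v)$ and $g(v)=\mu\cdot v-\varphi(v)$.
By \eqref{eq_dual} and complete resource pooling, $g\ge0$, and $g$ vanishes exactly on $\mathbb R_+\pi$.
The function $g$ is a maximum of finitely many linear forms.
Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.
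Applied to $\{v\ge0:g(v)\le0\}$, it gives $g(p)\ge\delta_0d$ for a constant $\delta_0>0$.

By Lemma~\ref{lmm_V}(i) and the convexity of $Z^2$,
\begin{equation}
\label{eq_F3}
F(y')\le F(y)+(p-s\pi)\cdot(y'-y)+\tfrac12|y'-y|^2 .
\end{equation}
The inequalities \eqref{eq_F1} and \eqref{eq_F3} hold for all nonnegative vectors $y,y'$.
Using them at whichever end of a transition has the smaller $F$, we get $|\Delta F|\le C\sqrt{1+F}$.

Empty servers have price zero, so $p\cdot\LL y=(1-\epsilon)\varphi(p)-\mu\cdot p$.
Also $\pi\cdot\LL y\ge-\epsilon$ and $\varphi(s\pi)=s$.
Thus \eqref{eq_F3} yields
\[
\LL F\le-g(p)+\epsilon\big(\varphi(s\pi)-\varphi(p)\big)+C\le-(\delta_0\eta-C\epsilon)\sqrt{2F}+C .
\]
The last step uses \eqref{eq_F1}, \eqref{eq_F2}, and the Lipschitz continuity of $\varphi$.
For $\epsilon_0$ small enough, Lemma~\ref{lmm_exp} therefore applies to $F$ and $Z$, with constants independent of $\epsilon\le\epsilon_0$.

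\subsubsection{The lost capacity}

In Lemma~\ref{lmm_exp} take $\gamma=\min\{\gamma_0,1/(2C_1)\}$, and put $\beta=\theta\gamma$.
When $\ell>0$, \eqref{eq_F2} gives $\Phi\ge e^{\beta Z}\ge\beta Z$.
Since $\ell$ is bounded, the lemma implies
\begin{equation}
\label{eq_Zl}
\E[Z\ell]\le C\,\E\Phi\le C'\,\E e^{-\beta Z}.
\end{equation}
Let $\psi(z)=e^{-z}-1+z$, which is nonnegative on $\mathbb R$ and increasing on $\mathbb R_+$.
A class-$c$ arrival raises $Z$ by at least $u_c(\pi)$.
Hence
\[
\LL e^{-\beta Z}\ge e^{-\beta Z}\Big(\beta(\epsilon-\ell)+\sum_c\lambda_c\psi\big(\beta u_c(\pi)\big)\Big)\ge\kappa_1e^{-\beta Z}-\beta\ell,
\]
where $\kappa_1=\frac12\sum_c\lambda_c^*\psi(\beta u_c(\pi))$.
This constant is positive because $\varphi(\pi)=1$.
Taking stationary expectations gives $\E e^{-\beta Z}\le\beta\epsilon/\kappa_1$.
By \eqref{eq_Zl}, $\E[Z\ell]\le C\epsilon$, and \eqref{eq_balance} completes the proof.
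\hfill$\square$

\section{Decentralized routing for multiple classes}
\label{sec_d}

We now route hop by hop.
Jobs carry no plans, and each server computes its prices from its own queue:
\begin{equation}
\label{eq_q}
q_j=x_j^{k_j},\qquad k_j=H+1-h_j .
\end{equation}
The exponent decreases downstream.
At comparable large prices, an upstream queue is therefore much shorter than a downstream one, and the jobs in transit hardly affect the downstream price.

The \emph{position} $a$ of a job consists of its buffer $j(a)$ and the set of sequences by which it may finish after its current visit.
There are finitely many positions.
If the network is acyclic and each class may use all paths from its origin to its destination, a position is determined by the server and the destination.
Let $\mathcal D_a$ be the set of positions that can follow $a$.
It includes a position ``exit'' if the job may leave.

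\begin{dfn}[Graded distance-vector (GDV) policy]
Each server keeps an integer label $D_a$, initially zero, for each of its positions. The label of the exit is always zero.
\begin{enumerate}
\item (Routing) A job that arrives or completes a visit moves to a possible next position with the smallest label. Ties are broken in a fixed order.
\item (Messages) At the points of an independent Poisson process of rate $\nu_n>0$, server $n$ simultaneously replaces its labels by
\[
D_a\leftarrow T_{j(a)}(q)+\min_{a'\in\mathcal D_a}D_{a'}
\]
and sends them to the servers and origins immediately upstream.
\end{enumerate}
\end{dfn}

The update is the classical asynchronous Bellman--Ford iteration \cite{bg}; what matters here is the choice \eqref{eq_q}.
The labels are part of the state, and the empty state now means no jobs and zero labels.
It can be reached from any state by draining the network and then updating every server in each of $H$ rounds.

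\begin{thm}[Stability of GDV policy]
\label{thm_d}
Consider any network of Section~\ref{sec_model}, any admissible discipline, and any message rates $\nu_n>0$.
The network is stable under GDV if and only if $\rho<1$.
In that case $\E N\le C(1-\rho)^{-H^2}$, where $C$ depends only on the topology, $\mu$, $\nu$, and an upper bound on $\Lambda$.
\end{thm}

The single-class policy of \cite{xj} reads only neighboring queues and sends no labels, since holding carries congestion information upstream.
Without holding, some messages are necessary.

\begin{prp}
\label{prp_no}
Fix $k\ge0$, and consider one class with two disjoint routes of $k+1$ servers each.
Suppose that the servers are FCFS and never idle or hold.
Suppose also that each job is routed on arrival by an MDI rule, possibly randomized, that sees only the history of the arrivals and of the first $k$ servers of each route.
Then there are rates with $\rho<1$ for which $\{N(t)\}$ is not tight.
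\end{prp}

\begin{pf}
In instance $i\in\{1,2\}$, let $\lambda=1$, give the last server of route $i$ rate $\frac13$, and give all other servers rate $2$.
Then $\rho=\frac37$.
Start from the empty network.
The last servers do not affect what the rule sees, so the routing decisions have the same law in both instances.
For some $i$ and an unbounded set of times $t$, route $i$ has received at least half of the arrivals with probability at least $\frac12$.
In instance $i$, the departures from this route are dominated by a Poisson process of rate $\frac13$.
Hence $\Pr\{N(t)\ge t/7\}\ge\frac12-o(1)$ along these times.
\end{pf}

\subsection{Numerical Example}

In Example~\ref{exm}, the exponents are $(3,3,2,3,1)$.
When the labels are up to date, a class-1 job compares $x_1^3+x_3^2$ with $x_4^3$, and a class-2 job compares $x_3^2+x_5$ with $x_2^3$.
These comparisons involve only total queue lengths.
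Theorem~\ref{thm_d} shows that with FCFS servers they achieve the full stability region, however small the positive message rates are.

\subsection{Proof of Theorem~\ref{thm_d}}

By Lemma~\ref{lmm_lower} we may assume $\rho<1$.
Define the exact labels, in order of decreasing level, by
\[
D_a^*=T_{j(a)}(q)+\min_{a'\in\mathcal D_a}D_{a'}^*,\qquad D^*_{\rm exit}=0 .
\]
Thus $D_a^*$ is the least toll of a plan that starts in position $a$.
Let $z_a=|D_a-D_a^*|$ and $z=\sum_az_a$.

For the analysis only, give each job that enters a position $a$ a plan attaining $D_a^*$ at the prices just before the move.
Plans do not influence the dynamics.
So the actual chain is a projection of the chain with plans, and it suffices to study the latter.
Put
\[
V=\sum_j\frac{y_j^{k_j+1}}{k_j+1},\qquad Q=1+\sum_jy_j^{k_j},\qquad R=Q^{1-1/H^2}.
\]

\subsubsection{Arrivals and completions}

Since $y_j\le Q^{1/k_j}$ and $k_j\le H$, we have $(1+y_j)^{k_j-1}\le CR$.
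If $i\in\mathcal P_j$, then $k_j<k_i\le H$, so $1/k_j-1/k_i\ge1/H^2$.
Lemma~\ref{lmm_xy} therefore gives
\begin{equation}
\label{eq_gap}
0\le y_j^{k_j}-q_j\le k_jy_j^{k_j-1}\sum_{i\in\mathcal P_j}y_i\le k_j\sum_{i\in\mathcal P_j}Q^{1-1/k_j+1/k_i}\le CR .
\end{equation}
By Taylor's formula and \eqref{eq_gap}, every arrival or completion satisfies
\begin{equation}
\label{eq_jumps}
\Delta V\le q\cdot\Delta y+CR,\qquad|\Delta q_j|\le CR,\qquad|\Delta D_a^*|\le CR .
\end{equation}
If a job chooses $a$ while $a'$ is possible, then $D_a\le D_{a'}$, so $D_a^*\le D_{a'}^*+2z$.
Its new plan thus has toll at most $2z$ above that of any permitted alternative, including the rest of its old plan.
Proposition~\ref{prp_drift} applies with $b=CR+2z$.
Since $\sum_jq_j\ge Q-CR$ by \eqref{eq_gap}, there is a constant $C_2$ such that
\begin{equation}
\label{eq_dd}
\LL(V+U)\le-(1-\rho)\mu_{\min}Q+C_2R+C_2z .
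\end{equation}

\subsubsection{Outdated labels}

Let $\nu_a$ be the message rate of the server that owns position $a\ne{\rm exit}$.
An update of that server replaces $z_a$ by a number at most $\sum_{a'\in\mathcal D_a}z_{a'}$.
Other updates leave $z_a$ unchanged.
With \eqref{eq_jumps}, this gives
\[
\LL z_a\le CR+\nu_a\Big(\sum_{a'\in\mathcal D_a}z_{a'}-z_a\Big).
\]
In order of increasing level, define $\omega_a>0$ by
\[
\nu_a\omega_a=C_2+1+\sum_{a':\,a\in\mathcal D_{a'}}\nu_{a'}\omega_{a'} .
\]
Since $z_{\rm exit}=0$, it follows that $\LL\sum_a\omega_az_a\le CR-(C_2+1)z$.
Let $G=V+U+\sum_a\omega_az_a$.
By \eqref{eq_dd} and Young's inequality,
\[
\LL G\le-(1-\rho)\mu_{\min}Q-z+CQ^{1-1/H^2}\le-\tfrac12(1-\rho)\mu_{\min}Q-z+C'(1-\rho)^{1-H^2}.
\]
We have $N\le Q$, and bounds on $Q$ and $z$ also bound the integer labels.
So $Q+z$ has finite sublevel sets.
The chain is therefore positive recurrent, and $\E N\le\E Q\le C(1-\rho)^{-H^2}$.
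\hfill$\square$

\section{Concluding remarks}
\label{sec_end}

In the acyclic Markovian networks of \cite{xj}, MDI routing attains maximal throughput without any control of the servers.
It does so with the optimal order of backlog and, under complete resource pooling, with a workload within a constant of the minimum.
A fixed hop-count priority extends the stability and backlog results to networks with cycles, and occasional messages between neighbors suffice for decentralized stabilization.
We do not know whether a routing rule that uses only the current queues can attain maximal throughput under plain FCFS in networks with cycles.
We have also not determined the true order of the backlog under GDV.

\end{document}
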